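\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Path}{P^p_{0,n\text{-path}}(D)}
\newcommand{\Cycle}{P^p_C(D_n)}
\newcommand{\UPath}{P^p_{[0,n]\text{-path}}(K_{n+1})}
\newcommand{\UCycle}{P^p_C(K_n)}
\newcommand{\kp}{\kappa_{\mathrm{path}}}
\newcommand{\kc}{\kappa_{\mathrm{cycle}}}
\DeclareMathOperator{\ind}{ind}

\title{Smallest 0/1 formulations for paths and cycles\\ of fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how many linear inequalities in binary arc variables are needed to describe the simple $(s,t)$-paths, or the simple cycles, with exactly $p$ arcs in a complete digraph on $n$ nodes. For every fixed $p\geq4$ we determine the order of growth in $n$. For paths it is $\Theta(n)$. For cycles it is $\Theta(n)$ if $p$ is prime or $p=4$, and $\Theta(n\log n)$ otherwise. We also determine how far Stephan's formulation of the path problem can be shortened. If its equations and degree constraints are kept, the least number of inequalities that can replace its one-sided min-cut inequalities is $(1+o(1))\log_2\log_2n$ for $p=4$ and $\Theta(\log n)$ for fixed $p\geq5$. Finally, we obtain the order $n\log n$ for undirected cycles of fixed composite length $p\geq6$, and for directed and undirected cycles of length at most $p$, for every fixed $p\geq6$.
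\end{abstract}

\section{Introduction}

Given a polytope $P$ with vertices in $\{0,1\}^A$, we call a system of linear inequalities a \emph{formulation} of $P$ if its solutions in $\{0,1\}^A$ are exactly the vertices of $P$. Real coefficients are allowed, additional variables are not, and the conditions $x_a\in\{0,1\}$ are not counted. The least number of inequalities in a formulation is the \emph{index} $\ind(P)$ of Jeroslow \cite{J}. We study the index of the $(s,t)$-$p$-path polytope and of the $p$-cycle polytope of a complete digraph. Their vertices are the incidence vectors of the simple directed $(s,t)$-paths and of the simple directed cycles with $p$ arcs. Throughout, $p$ is fixed and $n$ tends to infinity. Implicit constants may depend on $p$, and $\log$ has base two.

Both polytopes have well-known formulations. Hartmann and \"Ozl\"uk \cite{HO} investigated the $p$-cycle polytope. Stephan \cite{St} investigated the path polytope, starting from a formulation with flow, cardinality and degree constraints and exponentially many one-sided min-cut inequalities. Kaibel and Stephan \cite{KS} treated several admissible lengths at once. Lower bounds on the size of formulations were given by Kaibel and Weltge \cite{KW}, who showed that Hamiltonian cycles require $2^{\Omega(n)}$ inequalities. Their tool is a \emph{hiding set}, a set of infeasible points no two of which violate the same valid inequality. A version based on chromatic numbers appears in Averkov, Hojny and Schymura \cite{AHS}. With additional variables, Kaibel, Pashkovich and Theis \cite{KPT} described the convex hull of the cycles of a given length by means of color coding \cite{AYZ}. We know of no earlier determination of the index for fixed $p\geq4$.

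Our starting point is the program of \cite{St}, which is to study the path polytope first and to carry the results over to cycles by lifting. For formulations, this means lifting a path formulation once at each of the $n$ nodes. We determine how small the path formulation can be made and whether the factor $n$ can be avoided. The second answer depends on the arithmetic of $p$: the factor is unnecessary when $p\geq5$ is prime, and it is unavoidable when $p\geq6$ is composite. Table 1 gives the results.

\begin{table}[ht]
\noindent Table 1. Sizes of smallest formulations in the directed case, for fixed $p$. ``Additional'' counts the inequalities needed beyond the flow, cardinality and degree constraints.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & $p=4$ & $p\geq5$ prime & $p\geq6$ composite\\ \hline
paths, additional & $(1+o(1))\log\log n$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
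cycles, additional & $\Omega(\sqrt n)$, $O(\sqrt n\log n)$ & $\Theta(\log n)$ & $\Theta(n\log n)$\\ \hline
paths, index & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
cycles, index & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n\log n)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The main work is the lower bound $\Omega(n\log n)$, which no hiding set of 0/1 points can give (Remark \ref{Rhiding}). The closest combinatorial result is due to Grzesik, Jaworska, Kielak, Kuc and \'Slusarczyk \cite{G}. For distinct $b,p\geq3$, they showed that the maximum number of directed $b$-cycles in an oriented graph without a directed $p$-cycle is $\Theta(n^{b-1})$ if $b$ divides $p$, and $\Theta(n^b)$ otherwise. We prove a weighted counterpart of their bound $O(n^{b-1})$, together with a stability statement. The count alone yields $\Omega(n)$ inequalities. The stability statement lets us attach each inequality to a single node, and a Ramsey-type argument then supplies the logarithm.

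Section 2 introduces the models and the basic tools. Section 3 proves the entries of Table 1. In Section 4 we pass to undirected graphs and to cycles of length at most $p$.

\section{Basic results}

We use the notation of \cite{St} and assume $4\leq p<n$. The digraph $D=(V,A)$ has node set $\{0,\dots,n\}$, with $s=0$ and $t=n$. It contains all arcs $(i,j)$, $i\neq j$, except $(0,n)$, the arcs into $0$ and the arcs out of $n$. The nodes $1,\dots,n-1$ are \emph{internal}. Identifying $0$ with $n$ turns $D$ into the complete digraph $D_n$, whose node and arc sets we also denote by $V$ and $A$. The two polytopes are written $\Path$ and $\Cycle$. We write $(S:T)$ for the set of arcs from $S$ to $T$, $A(S)$ for $(S:S)$, and $\delta^+(i)$, $\delta^-(i)$ for the sets of arcs leaving and entering $i$. For $F\subseteq A$, let $x(F)=\sum_{a\in F}x_a$.

The \emph{basic path system} on $D$ is
\begin{align}
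x(\delta^+(0))=x(\delta^-(n))&=1, \label{ends}\\
x(\delta^+(i))-x(\delta^-(i))&=0 &&\text{for all internal nodes } i, \label{flow}\\
x(\delta^+(i))&\leq1 &&\text{for all internal nodes } i, \label{degree}\\
x(A)&=p, \label{card}\\
x&\in\{0,1\}^A. \label{binary}
\end{align}
Its solutions are the node-disjoint unions of one $(0,n)$-path and any number of cycles, with $p$ arcs in total. The \emph{basic cycle system} consists of (\ref{flow})--(\ref{binary}) on $D_n$, with $i$ ranging over all nodes. Its solutions are the node-disjoint unions of cycles with $p$ arcs in total.

A solution of either system is \emph{spurious} if it is not a single path or a single cycle. Let $\kp(n,p)$ and $\kc(n,p)$ be the least numbers of valid inequalities that cut off all spurious solutions. In \cite{St} this task is performed by the one-sided min-cut inequalities
\begin{equation}\label{mincut}
x((V\setminus T:T))\geq x(\delta^+(j)),\qquad j\in T\subseteq V\setminus\{0,n\}.
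\end{equation}

By subtracting a multiple of (\ref{card}), we can write any inequality as $cx\geq0$ without changing its effect on vectors with $p$ ones. We do so in all lower bound proofs. We call $c(F)$ the \emph{weight} of $F$, and we call $c$ \emph{valid} if all $(0,n)$-$p$-paths, or all $p$-cycles, respectively, have nonnegative weight.

A \emph{$p$-bowtie tied at $j$} is a walk $(0,i_1,\dots,i_{p-1},n)$ in which the internal node $j$ occurs twice and no other node is repeated (cf.\ \cite{HO,St}). Its $p$ arcs are distinct. Its \emph{frame} is the sequence obtained by leaving the two positions of $j$ blank. Each frame belongs to $n-p+2$ bowties. The next lemma says that they form a hiding set in the sense of \cite{KW}.

\begin{Lemma}\label{Lbow}
An inequality that is valid for $\Path$ cuts off at most one $p$-bowtie with a given frame.
\end{Lemma}

\begin{proof}
Let $W(j,k)$ be the incidence vector of the walk obtained by filling the blanks with $j$ and $k$. The blanks are not adjacent, so $W(j,j)+W(k,k)=W(j,k)+W(k,j)$. For distinct $j,k$ outside the frame, both terms on the right are $(0,n)$-$p$-paths.
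\end{proof}

\begin{Theorem}[cf.\ Theorem 2.1 of Stephan \cite{St}]\label{Tlift}
We have
\begin{equation}\label{transfer}
\kp(n,p)\leq\kc(n,p)\leq n\,\kp(n,p).
\end{equation}
Moreover, if $P$ is either of the two polytopes and $\kappa$ is the corresponding number, then
\begin{equation}\label{index}
\max\{\kappa,\,n-p+2\}\leq\ind(P)\leq\kappa+3n+3.
\end{equation}
\end{Theorem}

\begin{proof}
The solutions of the basic path system correspond to the solutions of the basic cycle system that visit node $n$, and spurious solutions correspond to spurious solutions. This gives the first inequality in (\ref{transfer}).

For the second, let each node $i$ of $D_n$ in turn play the role of the identified node $0=n$. Replace each of the $\kp(n,p)$ path inequalities $cx\geq0$ by
\[
cx+\|c\|_1\,\bigl(1-x(\delta^+(i))\bigr)\geq0 .
\]
These inequalities are valid for $\Cycle$ and cut off all spurious solutions that visit $i$.

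A formulation cuts off all spurious solutions and all bowties, also after $0$ and $n$ have been identified. So the lower bound in (\ref{index}) follows from Lemma \ref{Lbow}. The upper bound follows by writing each equation of the basic system as two inequalities.
\end{proof}

Thus the last two rows of Table 1 follow from the first two. Our upper bounds use random partitions of the node set, as in color coding \cite{AYZ,KPT}.

\begin{Lemma}\label{Lsample}
Let $X$ be a set of incidence vectors of arc sets, or of edge sets, of size at most $p$ on at most $n+1$ nodes. Suppose that a random valid inequality cuts off each given member of $X$ with probability at least $q>0$. Then $O(q^{-1}\log n)$ valid inequalities cut off all of $X$.
\end{Lemma}

\begin{proof}
After $N$ independent trials, the expected number of surviving members is at most $(n+1)^{2p}e^{-qN}$.
\end{proof}

We also need the counting form of the box theorem of Erd\H{o}s.

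\begin{Lemma}[cf.\ Erd\H{o}s \cite{E}]\label{Lbox}
Let $X_1,\dots,X_q$ be finite sets, and let $E\subseteq X_1\times\dots\times X_q$ have density $\eta$. Draw $a$ elements from each $X_i$, all uniformly and independently. With probability at least $\eta^{a^q}$, all $a^q$ tuples formed from the drawn elements belong to $E$.
\end{Lemma}

\begin{proof}
Start with one random element of each $X_i$, and replace these elements, one at a time, by $a$ independent copies. Conditional on all other variables, a replacement raises the probability of success to its $a$-th power. By Jensen's inequality, the new unconditional probability is at least the $a$-th power of the old one.
\end{proof}

\section{Lower bounds and small formulations}

\subsection{Paths}

\begin{Lemma}\label{Lupper}
For fixed $p\geq4$, $\kp(n,p)=O(\log n)$.
\end{Lemma}

\begin{proof}
For a set $T$ of internal nodes, consider the following aggregated form of (\ref{mincut}):
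\begin{equation}\label{agg}
x(A(T))\leq p\,x((V\setminus T:T)).
\end{equation}
It is valid, because a path that uses an arc inside $T$ has to enter $T$. A spurious solution has $p-1$ internal nodes. It violates (\ref{agg}) if $T$ contains the nodes of its cycles and no node of its path. For a uniformly random $T$ this has probability $2^{1-p}$, so Lemma \ref{Lsample} applies.
\end{proof}

For the lower bounds we first pass to a set of nodes on which no bowtie is cut off.

\begin{Lemma}\label{Lclean}
Fix $p\geq4$, and let $N=O(\log n)$ valid inequalities for $\Path$ be given. For large $n$ there is a set $U$ of $\lfloor n^{1/(p-1)}\rfloor$ internal nodes such that every $p$-bowtie with all internal nodes in $U$ satisfies all $N$ inequalities.
\end{Lemma}

\begin{proof}
By Lemma \ref{Lbow}, at most a fraction $N/(n-p+2)$ of all bowties is cut off. Choose $U$ of the stated size uniformly at random. Each bowtie has $p-2$ internal nodes. Hence all bowties have the same probability of lying in $U$, and at most $p^2|U|^{p-2}$ of them do. The expected number that lie in $U$ and are cut off is at most $p^2|U|^{p-2}N/(n-p+2)=o(1)$.
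\end{proof}

Let $d(m)$ be the least number of linear orders on an $m$-set such that, for any three distinct elements $i,j,k$, one of the orders puts $i$ before both $j$ and $k$. This is the order dimension of the complete graph $K_m$. It is known that
\begin{equation}\label{dim}
d(m)=\log\log m+(\tfrac12+o(1))\log\log\log m;
\end{equation}
see Spencer \cite{Sp}, F\"uredi et al.\ \cite{FHRT}, and Ho\c{s}ten and Morris \cite{HM}.

\begin{Theorem}\label{Tpath}
\begin{itemize}
\item[(i)] For large $n$, $d(\lfloor n^{1/3}\rfloor)\leq\kp(n,4)\leq d(n-1)$. Hence
\[
\kp(n,4)=\log\log n+(\tfrac12+o(1))\log\log\log n .
\]
\item[(ii)] For fixed $p\geq5$, $\kp(n,p)=\Theta(\log n)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $N=\kp(n,p)$ valid inequalities that cut off all spurious solutions. By Lemma \ref{Lupper}, there is a set $U$ as in Lemma \ref{Lclean}.

\medskip
(i) \emph{Upper bound.} A spurious solution consists of a path $(0,i,n)$ and a 2-cycle on two other nodes $j,k$. The expression $x(\delta^+(v))-x_{0v}-x_{vn}$ is nonnegative on all $(0,n)$-4-paths; this is a broom inequality of \cite{St}. On the spurious solution it equals $-1$ for $v=i$, $1$ for $v\in\{j,k\}$, and $0$ for all other internal nodes. Given a linear order of the internal nodes in which $v$ has position $\pi(v)$, the inequality
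\[
\sum_{v=1}^{n-1}3^{-\pi(v)}\bigl(x(\delta^+(v))-x_{0v}-x_{vn}\bigr)\geq0
\]
is therefore valid, and it is violated whenever $i$ precedes $j$ and $k$. So $d(n-1)$ inequalities suffice.

\emph{Lower bound.} For each of the $N$ inequalities $cx\geq0$, order $U$ by increasing $\alpha(v)=c_{0v}+c_{vn}$, breaking ties arbitrarily. Let $i,j,k\in U$ be distinct. Some inequality cuts off the spurious solution above, so $\alpha(i)+c_{jk}+c_{kj}<0$. The same inequality is satisfied by the bowties $(0,j,k,j,n)$ and $(0,k,j,k,n)$. Hence $\alpha(i)<\alpha(j)$ and $\alpha(i)<\alpha(k)$. This shows $N\geq d(|U|)$, and the asymptotic formula follows from (\ref{dim}).

\medskip
(ii) Only the lower bound remains. In $U$ choose distinct nodes $w_1,\dots,w_{p-5}$, $u_1,\dots,u_k$ and $v_1,\dots,v_k$, where $k=\lfloor(|U|-p+5)/2\rfloor$. For $i<j$ let
\[
P_{ij}=(0,w_1,\dots,w_{p-5},u_i,v_j,n),
\]
and let $C_{ij}$ be the 2-cycle on $u_j$ and $v_i$. Then $X_{ij}=P_{ij}\cup C_{ij}$ is spurious. For $i<j<l$, the sets $P_{ij}\cup C_{jl}$ and $P_{jl}\cup C_{ij}$ are $p$-bowties, tied at $v_j$ and at $u_j$. Their incidence vectors have the same sum as those of $X_{ij}$ and $X_{jl}$. So none of the $N$ inequalities cuts off both $X_{ij}$ and $X_{jl}$.

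We finish with the usual argument for shift graphs (see \cite{FHRT}). Let $S_j$ be the set of inequalities that cut off some $X_{jl}$ with $l>j$. For $i<j$, an inequality that cuts off $X_{ij}$ lies in $S_i\setminus S_j$. Thus $S_1,\dots,S_k$ are distinct, and $N\geq\log k=\Omega(\log n)$.
\end{proof}

\subsection{Cycles of prime length and of length four}

Let $R$ be a set of nodes of $D_n$, and let $F\subseteq A(V\setminus R)$ contain no $p$-cycle. Then
\begin{equation}\label{free}
x(F)\leq p\,x\bigl(A\setminus(F\cup A(R))\bigr)
\end{equation}
is valid for $\Cycle$. Indeed, a cycle contained in $F\cup A(R)$ lies entirely in $F$ or entirely in $A(R)$, and for a $p$-cycle the first case is excluded.

\begin{Theorem}\label{Tprime}
\begin{itemize}
\item[(i)] For a fixed prime $p\geq5$, $\kc(n,p)=\Theta(\log n)$.
\item[(ii)] $\kc(n,4)=\Omega(\sqrt n)$ and $\kc(n,4)=O(\sqrt n\log n)$.
\end{itemize}
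\end{Theorem}

\begin{proof}
(i) The lower bound follows from (\ref{transfer}) and Theorem \ref{Tpath}. For the upper bound, choose $b\in\{2,\dots,p-2\}$ uniformly, and put each node independently and uniformly into one of the sets $V_1,\dots,V_b,R$. Let $F=\bigcup_i(V_i:V_{i+1})$, with indices modulo $b$. The length of every cycle in $F$ is a multiple of $b$, so (\ref{free}) is valid.

Fix a spurious solution and one of its cycles $C$. With probability at least $p^{-p-1}$, we have $b=|C|$, the nodes of $C$ fall into $V_1,\dots,V_b$ in cyclic order, and all other nodes of the solution fall into $R$. Then (\ref{free}) is violated, and Lemma \ref{Lsample} applies.

\medskip
(ii) The spurious solutions are the pairs of disjoint 2-cycles. We use the fact that the maximum number of edges in a graph on $n$ nodes without a 4-cycle is $\Theta(n^{3/2})$ \cite{KST}.

For a valid $c$, call an edge $[i,j]$ negative if $c_{ij}+c_{ji}<0$. The negative edges contain no 4-cycle, since one of its two orientations would have negative weight. So there are $O(n^{3/2})$ of them. If $N$ inequalities cut off all spurious solutions, then any two edges that are negative for none of them meet. There are at most $n$ such edges. Hence $N=\Omega(\sqrt n)$.

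Conversely, take a graph without 4-cycles that has $\Omega(n^{3/2})$ edges, and permute its nodes at random. Let $R$ be a uniformly random node set, and let $F$ consist of both orientations of all edges that avoid $R$. A given spurious solution has its first 2-cycle in $F$ and its second in $A(R)$ with probability $\Omega(n^{-1/2})$. Now apply Lemma \ref{Lsample} to (\ref{free}).
\end{proof}

\subsection{Cycles of composite length}

Every composite $p\geq6$ can be written as $p=ab$ with $a\geq2$ and $b\geq3$. We fix such a factorization, and we show that the unions of $a$ disjoint $b$-cycles already require $\Omega(n\log n)$ inequalities.

Choose disjoint node sets $V_1,\dots,V_b$ of size $m=\lfloor n/b\rfloor$, called \emph{layers}, with indices modulo $b$. A \emph{ring} is a directed $b$-cycle $(v_1,\dots,v_b)$ with $v_i\in V_i$. A \emph{line in direction $i$} is a set of $m$ rings that agree in all layers except $V_i$. In the next three lemmas, $c$ is valid for $\Cycle$, and a ring is \emph{negative} if its weight is negative. The implicit constants do not depend on $c$.

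The first lemma lengthens a cycle by inserting $b$-cycles along its arcs, as is done in \cite{G}. In our setting the arcs of the negative rings may well contain $p$-cycles, so the insertions must also control the weight.

\begin{Lemma}\label{Lpeel}
If a set $H$ of negative rings meets $\ell$ lines, counted over all directions, then $|H|\leq p^2\ell$.
\end{Lemma}

\begin{proof}
Let $H_0=H$. Obtain $H_{h+1}$ from $H_h$ by deleting, simultaneously in every line, $a$ members of $H_h$ of smallest weight, or all members if there are fewer than $a$. Each round deletes at most $a\ell$ rings, so it suffices to show that $H_p$ is empty. The construction has the following property.
\begin{itemize}
\item[$(*)$] Let $C\in H_{h+1}$, and let $Z\subseteq V_i$ have at most $a-1$ elements. Then the node of $C$ in $V_i$ can be replaced by a node outside $Z$ so that the new ring lies in $H_h$ and has weight at most $c(C)$.
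\end{itemize}

Suppose that $H_p\neq\emptyset$. For $s=1,\dots,a$ we construct a simple cycle $W$ of negative weight and length $sb$, with $s$ nodes in each layer, that shares an arc $(u,v)\in(V_1:V_2)$ with a ring in $H_{p-(s-1)(b-1)}$. For $s=1$, take any member of $H_p$.

Let $W$ be given for some $s<a$. Apply $(*)$ to the accompanying ring in the layers $3,\dots,b$ in turn. This gives a ring
\[
C=(u,v,w_3,\dots,w_b)\in H_{p-s(b-1)+1}
\]
with $w_3,\dots,w_b$ outside $W$. Applying $(*)$ to $C$ in layer 1, and separately in layer 2, gives rings
\[
C'=(u',v,w_3,\dots,w_b),\qquad C''=(u,v',w_3,\dots,w_b)
\]
in $H_{p-s(b-1)}$, with $u',v'$ outside $W$. Replace the arc $(u,v)$ of $W$ by the path $(u,v',w_3,\dots,w_b,u',v)$. The result is a simple cycle with $s+1$ nodes in each layer, and it shares the arc $(u,v')$ with $C''$. Since $b\geq3$, its weight is
\[
c(W)+\bigl(c(C')-c(C)\bigr)+c(C'')<0 .
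\]
For $s=a$ we obtain a $p$-cycle of negative weight, a contradiction.
\end{proof}

For a node $v$ in a layer, let $\tau_c(v)$ be the fraction of the $m^{b-1}$ rings through $v$ that are negative. For a ring $C$, let $\tau_c(C)$ be the maximum of $\tau_c(v)$ over its nodes. The next lemma is the stability statement. It shows that there can be on the order of $m^{b-1}$ negative rings only if most of them pass through a few nodes.

\begin{Lemma}\label{Lroot}
There is a constant $\gamma>0$ such that, uniformly for $0<t\leq1$, the number of negative rings $C$ with $\tau_c(C)\leq t$ is $O(t^\gamma m^{b-1})$. Consequently,
\begin{equation}\label{sums}
\sum_v\tau_c(v)=O(1)\qquad\text{and}\qquad
\sum_{C\text{ negative}}\ln\frac4{\tau_c(C)}=O(m^{b-1}).
\end{equation}
\end{Lemma}

\begin{proof}
Let $H$ be the set of these rings. Every node lies in at most $tm^{b-1}$ members of $H$. In particular, we may assume $t\geq m^{-(b-1)}$, since otherwise $H$ is empty.

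Let $E\subseteq V_1\times\dots\times V_{b-1}$ consist of the tuples that extend to a member of $H$, and let $\eta$ be its density. For each $e\in E$ fix one extension $(e,y(e))\in H$. We claim that
\begin{equation}\label{eta}
\eta^{a^{b-1}}=O(t+1/m).
\end{equation}
Draw $v_i^1,\dots,v_i^a\in V_i$ for $i=1,\dots,b-1$ as in Lemma \ref{Lbox}. Two drawn nodes coincide with probability $O(1/m)$. Two tuples whose upper indices differ in every layer are independent and uniform. So the probability that both lie in $E$ and have the same value of $y$ is at most $t$. The probability that any coincidence of either kind occurs is therefore $O(t+1/m)$.

If $\eta^{a^{b-1}}$ exceeds this probability, then by Lemma \ref{Lbox} there is an outcome without coincidences in which all tuples lie in $E$. Fix it. Take independent uniform permutations $\pi_1,\dots,\pi_{b-1}$ of $\{1,\dots,a\}$, and put
\[
e_s=\bigl(v_1^{\pi_1(s)},\dots,v_{b-1}^{\pi_{b-1}(s)}\bigr),\qquad s=1,\dots,a.
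\]
The $a$ rings $(e_s,y(e_s))$ are negative and node-disjoint. For every $s$ modulo $a$, replace the arc $(v_1^{\pi_1(s)},v_2^{\pi_2(s)})$ by $(v_1^{\pi_1(s)},v_2^{\pi_2(s+1)})$; here we use $b-1\geq2$. This joins the rings into one $p$-cycle. Each old arc and each new arc is uniformly distributed over the same $a^2$ arcs. So the expected total weight is unchanged, and it is negative. This contradicts the validity of $c$ and proves (\ref{eta}).

We have $t+1/m\leq2t^{1/(b-1)}$. Hence $\eta=O(t^\gamma)$ for $\gamma=1/((b-1)a^{b-1})$, that is, $H$ meets $O(t^\gamma m^{b-1})$ lines in direction $b$. By cyclic symmetry the same holds in every direction, and Lemma \ref{Lpeel} gives the first assertion.

Taking $t=1$ shows that there are $O(m^{b-1})$ negative rings, which is the first bound in (\ref{sums}). For the second, note that for each integer $h\geq0$ the negative rings with $2^{-h-1}<\tau_c(C)\leq2^{-h}$ contribute $O((h+3)2^{-\gamma h}m^{b-1})$.
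\end{proof}

The third lemma plays the role that Lemma \ref{Lbow} played for paths.

\begin{Lemma}\label{Lwalk}
Let $\rho\in V_i$, and let $J$ be a nonempty set of layers other than $V_i$. Let $C$ be a uniformly random ring through $\rho$. Let the ring $C'$ agree with $C$ in the layers of $J$ and have independent uniform nodes in all other layers. Then, with $\beta=a^{-2b}$,
\[
\Pr\bigl[c(C)+(a-1)c(C')<0\bigr]=O(m^{-\beta}).
\]
\end{Lemma}

\begin{proof}
The pair $(C,C')$ is given by $q\leq2b$ independent random nodes, which we call variables. Start at $\rho$, follow $C$ to a layer in $J$, go $a-1$ times around $C'$, and complete $C$. This closed walk has length $p$ and weight $c(C)+(a-1)c(C')$. One of its $p$ positions is occupied by $\rho$ and the others by variables. Each variable occupies at most $a$ positions, no two of them adjacent.

Let $\eta$ be the probability in question, and draw $a$ independent copies of each variable. With probability $O(1/m)$, two drawn nodes coincide or one of them equals $\rho$. If $\eta^{a^q}$ exceeds this probability, Lemma \ref{Lbox} gives an outcome without such a coincidence in which every choice of one copy per variable yields a walk of negative weight.

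Fix this outcome. Independently for each variable, assign distinct copies to its positions, uniformly at random. This yields a simple $p$-cycle. Each of its arcs has the same distribution as when one uniform copy per variable is chosen. So its expected weight is negative, a contradiction. Hence $\eta^{a^q}=O(1/m)$.
\end{proof}

\begin{Theorem}\label{Tmain}
Fix $p=ab$ with $a\geq2$ and $b\geq3$. A family of valid inequalities for $\Cycle$ that cuts off every union of $a$ node-disjoint $b$-cycles has $\Omega(n\log n)$ members.
\end{Theorem}

\begin{proof}
Let the inequalities be $c^rx\geq0$ for $r=1,\dots,N$. Write $\tau_r$ for $\tau_{c^r}$, and put $L=N/m$. We must show $L=\Omega(\log m)$, so we may assume $L\leq\ln m$. For a ring $C$ define
\[
f(C)=\sum_{r:\,c^r(C)<0}\ln\frac4{\tau_r(C)}\;+\;\sum_{v\in C}\sum_{r=1}^N\tau_r(v).
\]
By (\ref{sums}), the average of $f$ over all rings is at most $KL$ for a constant $K$.

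\medskip
\noindent STEP 1: \emph{Passing to a small node set.}

Put $k=\lfloor m^\varepsilon\rfloor$ and $t=k^{-(b+1)/\gamma}$, where the constant $\varepsilon>0$ is so small that $k^{2b}t^{-2}\leq m^{\beta/2}$. Call a node $v$ \emph{heavy for $r$} if $\tau_r(v)>t$. By (\ref{sums}), each $r$ has $O(1/t)$ heavy nodes.

Draw $k$ nodes from each layer, uniformly and independently, and let $U$ be the set of drawn nodes. We claim that for large $m$ there is an outcome with the following properties.
\begin{itemize}
\item[(a)] The drawn nodes are distinct.
\item[(b)] Every ring $C$ in $U$ with $c^r(C)<0$ contains a node that is heavy for $r$.
\item[(c)] No $r$ has two heavy nodes in $U$.
\item[(d)] Let $\rho$ be heavy for $r$, and let $C,C'$ be rings in $U$ that have a common node, with $\rho\in C$ and $\rho\notin C'$. Then $c^r(C)+(a-1)c^r(C')\geq0$.
\item[(e)] The average of $f$ over the $k^b$ rings formed from the draws is at most $2KL$.
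\end{itemize}
Property (a) fails with probability $O(k^2/m)$. Each of the $k^b$ rings is uniformly distributed. So, by Lemma \ref{Lroot}, (b) fails with probability $O(k^bNt^\gamma/m)=O(L/k)$. Property (c) fails with probability $O(Nk^2(tm)^{-2})=O(Lk^2t^{-2}/m)$.

Suppose that (a) holds and (d) fails. Then $C$ and $C'$ use different draws in the layer of $\rho$ and the same draw in some other layer. There are at most $bk^{2b}$ ways to choose the layer of $\rho$ and the draws that form $C$ and $C'$. Fix one of them, and fix $r$. The node $\rho$ is heavy for $r$ with probability $O(1/(tm))$. Conditional on $\rho$, the pair $(C,C')$ is distributed as in Lemma \ref{Lwalk}. So the total probability of this case is $O(k^{2b}Lt^{-1}m^{-\beta})$.

All four bounds tend to zero, and by Markov's inequality (e) fails with probability at most $1/2$. This proves the claim. From now on $U$ is fixed and all rings lie in $U$.

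Call $r$ \emph{active} if it has a heavy node in $U$. By (c) this node is unique. We denote it by $\rho_r$ and put $\sigma_r=\tau_r(\rho_r)$. By (b) and (c),
\begin{equation}\label{rooted}
c^r(C)<0\quad\Longrightarrow\quad r\text{ is active},\quad\rho_r\in C,\quad\tau_r(C)=\sigma_r .
\end{equation}

\medskip
\noindent STEP 2: \emph{Finding many rings that the inequalities treat alike.}

Let $r$ be active, with $\rho_r\in V_i$. For $v\in U\setminus V_i$, let $\mu_r(v)$ be the least $c^r$-weight of a ring through $\rho_r$ and $v$. For a ring $C=(v_1,\dots,v_b)$ through $\rho_r$, define
\[
\phi_r(C)=\begin{cases}1&\text{if }\mu_r(v_{i+1})<\mu_r(v_{i+2}),\\0&\text{otherwise.}\end{cases}
\]
This is well defined because $b\geq3$.

Independently for each active $r$, choose a symbol $g_r\in\{0,1,*\}$, where $0$ and $1$ each have probability $\sigma_r/4$. Call a ring $C$ \emph{compatible} if, for every active $r$ with $\rho_r\in C$,
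\[
g_r=\begin{cases}\phi_r(C)&\text{if }c^r(C)<0,\\ *&\text{otherwise.}\end{cases}
\]
By (\ref{rooted}) and the inequality $1-\sigma/2\geq e^{-\sigma}$ for $0\leq\sigma\leq1$, a ring $C$ is compatible with probability at least $e^{-f(C)}$. By (e) and Jensen's inequality, we can fix the symbols so that the compatible rings have density at least $e^{-2KL}$ among the rings in $U$.

\medskip
\noindent STEP 3: \emph{The compatible rings contain no box.}

Suppose that there are sets $B_i\subseteq U\cap V_i$ of size $a$ such that all rings in $B=B_1\times\dots\times B_b$ are compatible. Choose node-disjoint rings $C_1,\dots,C_a\in B$. Some inequality $r$ cuts off their union. Number the rings by nondecreasing $c^r$-weight. Then
\[
c^r(C_1)<0\qquad\text{and}\qquad c^r(C_1)+(a-1)c^r(C_2)<0 .
\]
By (\ref{rooted}), $r$ is active and $\rho_r\in C_1$, say $\rho_r\in V_i$. Since $C_1$ is compatible, $g_r\neq*$. It follows that $\phi_r(C)=g_r$ for every ring $C\in B$ through $\rho_r$.

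Let $v\in C_1$ and $v'\in C_2$ be nodes outside $V_i$. Applying (d) to $C_2$ and a ring that attains $\mu_r(v')$, we obtain
\[
\mu_r(v)\leq c^r(C_1)<-(a-1)c^r(C_2)\leq\mu_r(v').
\]
So replacing the node of $C_1$ in $V_{i+2}$ by that of $C_2$ gives a ring with $\phi_r=1$. Doing this in $V_{i+1}$ instead gives a ring with $\phi_r=0$. Both rings lie in $B$ and pass through $\rho_r$, a contradiction.

\medskip
Finally, draw $a$ nodes from each of the sets $U\cap V_i$, uniformly and independently. By Step 2 and Lemma \ref{Lbox}, all resulting rings are compatible with probability at least $\exp(-2KLa^b)$. By Step 3, this can happen only if two draws coincide. Therefore
\[
\exp(-2KLa^b)\leq ba^2/k,
\]
and $L=\Omega(\log k)=\Omega(\log m)$.
\end{proof}

Together with Theorem \ref{Tlift} and Lemma \ref{Lupper}, this completes Table 1.

\begin{Corollary}\label{Cmain}
For fixed composite $p\geq6$, both $\kc(n,p)$ and $\ind(\Cycle)$ are $\Theta(n\log n)$. Hence, for fixed $p\geq4$, the polytope $\Cycle$ has formulations with $O(n)$ inequalities if and only if $p$ is prime or $p=4$. \hfill$\Box$
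\end{Corollary}

Up to a constant factor, the left inequality in (\ref{transfer}) is thus tight for every prime $p\geq5$, and the right one is tight for every composite $p\geq6$.

\begin{Remark}\label{Rhiding}\upshape
Choose with probability $1/2$ a random one of the $O(n)$ inequalities of the basic cycle system. Otherwise choose an inequality (\ref{agg}) with random $T$, lifted at a random node. Every 0/1 vector that is not a $p$-cycle is cut off with probability $\Omega(1/n)$. So, for fixed $p$, a hiding set of 0/1 vectors for $\Cycle$ has only $O(n)$ elements.
\end{Remark}

\section{Formulations of related polytopes}

\subsection{The undirected polytopes}

Let $\UPath$ and $\UCycle$ be the undirected counterparts of our two polytopes. We write $y$ for the edge variables and $E$ for the edge set. The sets $E(T)$ and $\delta(T)$ consist of the edges with both ends and with exactly one end in $T$. In Figure 1 of \cite{St}, the transfer of facets from the first polytope to the second carries a question mark. We do not address facets, but the next theorem shows that formulations cannot in general be transferred at the cost of a constant factor.

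\begin{Theorem}\label{Tund}
\begin{itemize}
\item[(i)] For fixed $p\geq5$, $\ind(\UPath)=\Theta(n)$.
\item[(ii)] For fixed composite $p\geq6$, $\ind(\UCycle)=\Theta(n\log n)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) For the lower bound, take a frame whose blanks are three positions apart. Its $n-p+2$ bowties have 0/1 incidence vectors in the undirected graph as well, and the proof of Lemma \ref{Lbow} applies unchanged.

For the upper bound, impose $y(\delta(0))=y(\delta(n))=1$, $y(E)=p$, and $y(\delta(j))\leq2$ for all internal nodes $j$. A 0/1 solution whose edges form a connected graph is a $[0,n]$-$p$-path. Every other solution has a component that contains an edge and avoids $0$. The valid inequality
\[
y(E(T))\leq p\,y(\delta(T)),\qquad 0\notin T,
\]
cuts it off if $T$ contains this component and no other non-isolated node. For a random $T$ this has probability at least $2^{-2p}$. By Lemma \ref{Lsample}, $O(\log n)$ further inequalities suffice.

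\medskip
(ii) Write $p=ab$ with $a\geq2$ and $b\geq3$. Substitute $y_{ij}=x_{ij}+x_{ji}$ in a formulation of $\UCycle$. The resulting inequalities are valid for $\Cycle$. Since $b\geq3$, they cut off every union of $a$ disjoint directed $b$-cycles. Theorem \ref{Tmain} gives the lower bound.

For the upper bound, impose $y(E)=p$ and $y(\delta(j))\leq2$ for all $j$. For a node $i$ and a set $T$ with $i\notin T$, the inequalities
\begin{align}
\sum_{j\in T}\bigl(y(\delta(j))-2y_{ij}\bigr)&\geq0,\label{u1}\\
p\,y(\delta(T))+p\bigl(2-y(\delta(i))\bigr)-y(E(T))&\geq0\label{u2}
\end{align}
hold for all cycles of length at most $p$. Consider a 0/1 solution that is not a cycle. If it has a node $j$ of degree one, it violates (\ref{u1}) when $i$ is the neighbor of $j$ and $j$ is the only non-isolated node in $T$. Otherwise it is a disjoint union of at least two cycles. It then violates (\ref{u2}) when $i$ lies on one of them and $T$ avoids that cycle and contains the others. So a random choice of $i$, of $T$, and of one of the two inequalities succeeds with probability $\Omega(1/n)$. Lemma \ref{Lsample} completes the proof.
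\end{proof}

We leave open the index of $\UCycle$ for the remaining values of $p$. The construction of Theorem \ref{Tprime}(i) does not carry over, because an undirected cycle can move back and forth between the sets $V_i$.

\subsection{The lower cycle polytopes}

Let $P_C^{\leq p}(D_n)$ and $P_C^{\leq p}(K_n)$ be the convex hulls of the incidence vectors of the directed and of the undirected simple cycles of length at most $p$. The second is the polytope studied by Bauer, Linderoth and Savelsbergh \cite{BLS}. For these polytopes, primes $p\geq7$ offer no saving.

\begin{Corollary}
For every fixed $p\geq6$, both $P_C^{\leq p}(D_n)$ and $P_C^{\leq p}(K_n)$ have index $\Theta(n\log n)$.
\end{Corollary}

\begin{proof}
A formulation of either polytope is satisfied by all 6-cycles and cuts off every union of two disjoint triangles. Theorem \ref{Tmain} with $a=2$ and $b=3$ gives the lower bound, after the substitution $y_{ij}=x_{ij}+x_{ji}$ in the undirected case.

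For the undirected upper bound, repeat the proof of Theorem \ref{Tund}(ii) with $3\leq y(E)\leq p$ in place of $y(E)=p$. In the directed case, replace (\ref{card}) by $2\leq x(A)\leq p$ in the basic cycle system, and use the valid inequalities
\[
x(A(T))\leq p\,x((V\setminus T:T))+p\bigl(1-x(\delta^+(i))\bigr),\qquad i\notin T .
\]
For random $i$ and $T$, a given solution with at least two cycles is cut off with probability $\Omega(1/n)$. So Lemma \ref{Lsample} applies again.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick, \emph{Color-coding}, Journal of the ACM 42 (1995), pp. 844--856.
\bibitem{AHS} G. Averkov, C. Hojny, and M. Schymura, \emph{Computational aspects of relaxation complexity: possibilities and limitations}, Mathematical Programming 197 (2023), pp. 1173--1200.
\bibitem{BLS} P. Bauer, J.T. Linderoth, and M.W.P. Savelsbergh, \emph{A branch and cut approach to the cardinality constrained circuit problem}, Mathematical Programming 91 (2002), pp. 307--348.
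\bibitem{E} P. Erd\H{o}s, \emph{On extremal problems of graphs and generalized graphs}, Israel Journal of Mathematics 2 (1964), pp. 183--190.
\bibitem{FHRT} Z. F\"uredi, P. Hajnal, V. R\"odl, and W.T. Trotter, \emph{Interval orders and shift graphs}, in: Sets, Graphs and Numbers, Colloq. Math. Soc. J\'anos Bolyai 60 (1992), pp. 297--313.
\bibitem{G} A. Grzesik, J. Jaworska, B. Kielak, P. Kuc, and T. \'Slusarczyk, \emph{Generalized Tur\'an problem for directed cycles}, arXiv:2505.22189, 2025.
\bibitem{HO} M. Hartmann and \"O. \"Ozl\"uk, \emph{Facets of the $p$-cycle polytope}, Discrete Applied Mathematics 112 (2001), pp. 147--178.
\bibitem{HM} S. Ho\c{s}ten and W.D. Morris, \emph{The order dimension of the complete graph}, Discrete Mathematics 201 (1999), pp. 133--139.
\bibitem{J} R.G. Jeroslow, \emph{On defining sets of vertices of the hypercube by linear inequalities}, Discrete Mathematics 11 (1975), pp. 119--124.
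\bibitem{KPT} V. Kaibel, K. Pashkovich, and D.O. Theis, \emph{Symmetry matters for sizes of extended formulations}, SIAM Journal on Discrete Mathematics 26 (2012), pp. 1361--1382.
\bibitem{KS} V. Kaibel and R. Stephan, \emph{On cardinality constrained cycle and path polytopes}, Mathematical Programming 123 (2010), pp. 371--394.
\bibitem{KW} V. Kaibel and S. Weltge, \emph{Lower bounds on the sizes of integer programs without additional variables}, Mathematical Programming 154 (2015), pp. 407--425.
\bibitem{KST} T. K\H{o}v\'ari, V.T. S\'os, and P. Tur\'an, \emph{On a problem of K. Zarankiewicz}, Colloquium Mathematicum 3 (1954), pp. 50--57.
\bibitem{Sp} J. Spencer, \emph{Minimal scrambling sets of simple orders}, Acta Math. Acad. Sci. Hungar. 22 (1971), pp. 349--353.
\bibitem{St} R. Stephan, \emph{Facets of the $(s,t)$-$p$-path polytope}, arXiv:math/0606308, 2006.
\end{thebibliography}

\end{document}
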